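# Minimum Covering Spheres in Fixed Dimension: Deterministic Linear Time and Constant Storage for Coordinates of Logarithmic Length

Claude

*Autonomous unpublished manuscript*

Let $m$ points of $E^n$, with $n$ fixed, be held in a read-only random-access memory, and let their coordinates be rationals of at most $L$ bits, $L\ge\log_2 m$. It is shown that their minimum covering sphere can be found exactly and deterministically by $O(m+L^c)$ arithmetic operations on $O(L)$-bit integers, where $c$ depends only on $n$. Only a constant number of such integers are stored. The time is thus linear whenever $L\le m^{1/c}$, and in particular when $L=O(\log m)$. The same bounds hold for linear programming with a fixed number of variables.

## 1. Historical Sketch and Applications

Elzinga and Hearn [13] solved the minimum covering sphere problem by a finite sequence of dual subproblems on $n+2$ points. They put forward two merits of their method: the working storage does not grow with the number $m$ of points, and the time grows about linearly. The first is evident from the method, but no bound on the time was proved. We ask whether a deterministic algorithm can be guaranteed to have both.

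Linear time alone was attained by Megiddo [18], [19] and Dyer [12]; see also Chazelle and Matoušek [8], and the randomized methods of Clarkson [9] and Welzl [22]. The deterministic methods repeatedly discard constraints. They must therefore rearrange the data or record which constraints remain.

Less is known when the data may only be read; [5] surveys this setting. For linear programming in fixed dimension, Chan and Chen [7] obtained linear expected time with $O(\log m)$ words by randomization. They also gave deterministic methods which make a bounded number of passes and use $m^{\varepsilon}$ words. Asano, Mulzer, Rote and Wang [3] asked for a subquadratic algorithm with constant storage for the covering circle. De, Nandy and Roy obtained time $O(m^{1+\varepsilon})$ with $O(\log m)$ words for the circle [10] and for linear programs in two and three variables [11]. Bhattacharya, De, Nandy and Roy [6] reduced the storage for the circle to a constant; with the selection method of Munro and Raman [20] their time is again $O(m^{1+\varepsilon})$.

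Those bounds do not depend on the precision of the data. For $L$-bit data one may instead use the ellipsoid method [21], which stores a constant number of $O(L)$-bit integers and takes time $O(mL)$. This is $O(m\log m)$ for coordinates of logarithmic length. Assadi, Karpov and Zhang [4] showed that a bounded number of sequential passes requires storage $m^{\Omega(1)}$, already for linear programs in two variables.

We replace the product $mL$ by the sum $m+L^c$, keeping the storage constant (Theorems 4 and 5). For $L=O(\log m)$ the time is $O(m)$ and the storage is $O(\log m)$ bits. These are the orders needed merely to read the points and to hold one index. No general position is assumed. Both theorems follow from a result on minimax problems with convex functions (Theorem 3).

The method has two parts. A dual procedure (§3) is repeatedly given a small group of constraints and returns a point which satisfies that group. Most of the returned points have objective value at most slightly above the optimum. A decomposition (§4) chooses the groups so that *every* constraint is satisfied by most of the returned points. A centerpoint of these points is then feasible and nearly optimal.

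The cuts in §3 are a variant of the method of simplices of Yamnitsky and Levin [23]. The idea of sharing one numerical search among many items, at additive cost, occurs in Gao et al. [15]. Expanders were used for linear programming by Ajtai and Megiddo [1]. Lemma 5 is a geometric Ramsey argument of the kind found in [2] and [14].

## 2. Primal Problem

Throughout, $n$ is fixed, $d=n+1$, and all implied constants may depend on $n$. The integer $L\ge1$ satisfies $L\ge\log_2m$. An *operation* is the reading of one input number, or an addition, subtraction, multiplication, integer division or comparison of integers of $O(L)$ bits. On a random-access machine whose words have at least $L$ bits, this takes a bounded number of instructions. *Storage* means all writable memory, so $O(L)$ bits of storage are a constant number of words.

Let $f_1,\dots,f_m$ be finite convex functions on $E^n$, and put $F=\max_i f_i$. The primal problem is

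$$\min_{(x,s)}\ s\qquad\text{s.t.}\quad s\ge f_i(x),\quad i=1,\dots,m.\tag{1}$$

The covering sphere of $a_1,\dots,a_m$ is the case $f_i(x)=\|x-a_i\|^2$. We make two assumptions.

(A) Given $i$ and a rational point $x$ of $O(L)$ bits, the value and a subgradient of $f_i$ at $x$ can be computed, as rationals of $O(L)$ bits, in $O(1)$ operations.

(B) $F(x)\ge\|x\|_1-2^L$ for all $x$, and $F(x)\le2^L$ for $x\in[0,1]^n$.

By (B), the optimal value $s^*$ is attained and $|s^*|\le2^L$. We put $\delta=2^{-L}$ and seek $x$ with $F(x)\le s^*+\delta$.

For $z=(x,s)\in E^d$ we call $s$ the *height* of $z$. Let $C_i=\{(x,s):s\ge f_i(x)\}$ and $C=\bigcap_iC_i$. Points in a list are always counted with multiplicity. A *centerpoint* of a list of $N$ points of $E^d$ is a point $z$ such that every open halfspace containing $z$ contains at least $N/(d+1)$ of them. Every list has a centerpoint [17, §1.4].

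**Lemma 1.** *Let $Z$ be a list of $N$ points of $E^d$ such that*

(i) *fewer than $N/(d+1)$ of them have height greater than $s^*+\delta$;*

(ii) *for each $i$, every open halfspace disjoint from $C_i$ contains fewer than $N/(d+1)$ of them.*

*Then every centerpoint $(x,s)$ of $Z$ satisfies $F(x)\le s\le s^*+\delta$.*

**Proof.** By (i), a centerpoint does not lie in the open halfspace $s>s^*+\delta$. A point outside the closed convex set $C_i$ lies in an open halfspace disjoint from $C_i$, so by (ii) it is not a centerpoint. ∎

We shall secure (i) in §3 and (ii) in §4.

## 3. Dual Problem

Lower bounds for (1) will be kept in the following form. A *dual system* consists of affine functions $u_1,\dots,u_d$ on $E^d$, with linearly independent gradients, and a number $\alpha$ such that

$$u_j\ge0\ \text{ on } C\quad(j=1,\dots,d),\qquad \sum_j u_j(x,s)=s-\alpha.\tag{2}$$

Thus $C$ lies in the simplicial cone $\{u\ge0\}$, whose apex has height $\alpha\le s^*$. By (B) we may begin with

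$$u_j=\frac{s-x_j+2^L}{d}\quad(j\le n),\qquad u_d=\frac{s+\sum_{j\le n}x_j+2^L}{d},\qquad\alpha=-2^L.$$

We also keep a *floor* $\ell$ and a *step* $h$, initially $\ell=-2^L$ and $h=\delta$. At all times we write

$$y=\ell+h,\qquad t=(y-\alpha)/d.$$

The *trial point* is the solution of $u_1=\dots=u_d=t$. Its height is $y$.

Put $\varepsilon=1/(8d^2)$. Suppose that $t>0$ and that the trial point $(\hat x,y)$ has $f_i(\hat x)>y$. If $g$ is a subgradient of $f_i$ at $\hat x$, the affine function

$$s-y-g\cdot(x-\hat x)$$

is nonnegative on $C$ and vanishes at the trial point. A positive multiple of it can be written as $\sum_jc_j(u_j-t)$ with $\max_j|c_j|=1$. Each $u_j$ has a nonnegative coefficient of $s$, because $C$ contains upward vertical rays. Hence some $c_j$ is positive.

Round each $c_j$ up to a multiple $\bar c_j$ of $\varepsilon$, and let $k$ be the first index at which $\bar c_j$ is largest. Since $1/\varepsilon$ is an integer,

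$$\max_j|\bar c_j|=1,\qquad\bar c_k>0.\tag{3}$$

Put $\sigma=\sum_j\bar c_j$ and $b=\sigma-d\varepsilon$. A *cut* replaces the dual system by

$$\begin{aligned}
u_j'&=(1-\varepsilon\bar c_j)u_j\qquad(j\ne k),\\
u_k'&=(1-\varepsilon\bar c_k)u_k+\varepsilon\Big(\sum_j\bar c_ju_j-bt\Big),\\
\alpha'&=\alpha+\varepsilon bt,
\end{aligned}\tag{4}$$

and leaves $\ell$ and $h$ unchanged. Note that (4) depends on the data only through $\bar c$, which belongs to a fixed finite set.

To measure progress, let $\Delta$ be the absolute value of the determinant of the gradients of the $u_j$, and put

$$\Psi=t^{\,d-1/2}/\Delta.$$

**Lemma 2.** *A cut produces a dual system, for which $t'\ge(1-\varepsilon)t$ and $\Psi'\le e^{-\varepsilon/(4d)}\Psi$.*

**Proof.** We have $\bar c_j\ge c_j$ and $b\le\sum_jc_j$. Therefore, on $C$,

$$\sum_j\bar c_ju_j-bt\ \ge\ \sum_jc_j(u_j-t)\ \ge\ 0.$$

So every $u_j'$ is nonnegative on $C$. Adding the equations (4) gives $\sum_ju_j'=s-\alpha'$. Moreover

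$$t'=(1-\varepsilon b/d)\,t,\qquad\Delta'=\Delta\prod_{j\ne k}(1-\varepsilon\bar c_j)>0.$$

Since $b\le d$, we get $t'\ge(1-\varepsilon)t$.

For $|v|\le1/2$ we have $-v-v^2\le\log(1-v)\le-v$. Hence

$$\begin{aligned}
\log\frac{\Psi'}{\Psi}&\le-\Big(1-\frac1{2d}\Big)\varepsilon(\sigma-d\varepsilon)+\varepsilon(\sigma-\bar c_k)+d\varepsilon^2\\
&\le-\varepsilon\Big(\frac{\bar c_k}{2}+\frac1{2d}\sum_j(\bar c_k-\bar c_j)\Big)+2d\varepsilon^2.
\end{aligned}$$

By (3), either $\bar c_k=1$, or some $\bar c_j=-1$ and then $\bar c_k-\bar c_j>1$. In both cases the last parenthesis is at least $1/(2d)$. Since $2d\varepsilon^2=\varepsilon/(4d)$, the lemma follows. ∎

The dual procedure works in *rounds*. The dual system, floor and step are carried over from each round to the next. A round receives a group $G\subseteq\{1,\dots,m\}$ and proceeds as follows.

1. If $\alpha>\ell+h/4$, make a *raise*: replace $(\ell,h)$ by $(\ell+h/4,\,2h)$. In either case go to 2.
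2. Make a *trial*: find the trial point $(\hat x,y)$ and evaluate $f_i(\hat x)$ for $i\in G$.
3. If some $f_i(\hat x)>y$, make a cut with one such $i$ and go to 1.
4. Otherwise *return* the trial point, replace $h$ by $\max(h/2,\delta)$, and end the round.

**Lemma 3.** *At all times $\ell\le s^*$, $y-\alpha\ge h/2$, and $h$ is a power of two between $2^{-L}$ and $2^{L+3}$. A raise multiplies $t$ by at most $4$.*

**Proof.** The inequality $y-\alpha\ge h/2$ says that $\alpha\le\ell+h/2$. It holds initially. If it holds before step 1, then after step 1 we have $\alpha\le\ell+h/4$, whether or not a raise is made. A cut then leaves $y-\alpha\ge(1-\varepsilon)3h/4\ge h/2$. A return at most halves $h$, and so also preserves the inequality.

A raise occurs only when $\ell+h/4<\alpha\le s^*$. Thus $\ell\le s^*$ is preserved. Also $h<4(s^*+2^L)\le2^{L+3}$ before the doubling, which gives the range of $h$. Finally, a raise adds $5h/4$ to $y-\alpha$, which was at least $h/2$. ∎

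**Lemma 4.** *At all times $\Psi\ge2^{-O(L)}$.*

**Proof.** Let $Y=\max(y,2^L)$. By (B), the cone $\{u\ge0\}$ contains $[0,1]^n\times\{Y\}$. Contract this cube towards the apex by the factor $\rho=(y-\alpha)/(Y-\alpha)$. This shows that the section of the cone at height $y$ has $n$-dimensional volume at least $\rho^n$. The simplex $\{u\ge0,\ s\le y\}$ therefore has volume at least $t\rho^n$. Its volume equals $(dt)^d/(d!\,\Delta)$, so

$$\Psi\ge(d!/d^d)\,\rho^n\,t^{1/2}.$$

Now $Y-y\le2^{L+1}$ and $y-\alpha\ge2^{-L-1}$. Hence $1/\rho\le1+2^{2L+2}$ and $t\ge2^{-L-1}/d$. ∎

**Theorem 1.** *Let $N$ rounds be run with arbitrary groups, each of which may depend on the earlier rounds.*

(a) *The point returned for a group $G$ lies in $C_i$ for every $i\in G$.*

(b) *The total number of raises, trials and cuts is $O(N+L)$.*

(c) *At most $8(2L+3)$ of the returned points have height greater than $s^*+\delta$.*

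**Proof.** Part (a) is immediate from steps 3 and 4.

Each raise doubles $h$, and $h$ is halved at most $N$ times. By Lemma 3 there are at most $N+2L+3$ raises. Initially $\Psi=O(1)$. A raise multiplies $\Psi$ by at most $4^d$, and a return does not increase it. Lemmas 2 and 4 now bound the number of cuts by $O(N+L)$. Every trial is followed by a cut or a return, which proves (b).

A point returned with step $h$ has height $\ell+h$. If $h=\delta$, this is at most $s^*+\delta$. Fix one of the $2L+3$ possible values $h>\delta$. Between two returns with step $h$ there is a raise from $h/2$ to $h$, which adds $h/8$ to the floor. So if a return with step $h$ is followed by eight more with the same step, the floor reaches the height of the returned point. That height is then at most $s^*$. Thus at most eight points for each value of $h$ are too high, which proves (c). ∎

## 4. Decomposition Algorithm

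By Theorem 1(c), condition (i) of Lemma 1 holds after $N=\Theta(L)$ rounds. For linear time the groups must have size about $m/N$, so that a typical constraint is included in only a bounded number of them. Nevertheless (ii) must hold for every constraint.

We use three published facts.

*Cuttings* [17, §6.5]. For each $r>1$ there is $\kappa=\kappa(d,r)$ with the following property. Given any $q$ hyperplanes, $E^d$ can be divided into at most $\kappa$ convex polyhedra, the interior of each meeting at most $q/r$ of the hyperplanes.

*Expanders* [16, §8]. There is an absolute constant $D\ge2$ such that for every square number $K$ there is a $D$-regular multigraph on $\{0,\dots,K-1\}$ whose nontrivial eigenvalues have absolute value at most $D/2$. The neighbors of a vertex can be computed in $O(1)$ operations. One may take a fixed power of the Margulis–Gabber–Galil graph. We write $X(K,p)$ for the $p$th power of this $D$-regular graph; it has degree $D^p$.

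*Mixing* [16, §2.4]. If no edge of $X(K,p)$ joins the vertex sets $U$ and $W$, then $|U||W|\le4^{-p}K^2$.

Put $\beta=1/(2(d+1))$. Suppose a point of $E^d$ is assigned to each vertex of $X(K,p)$. Call a vertex $v$ *exposed* if some open halfspace contains at least $\beta K$ of the $K$ points but none of the points assigned to the neighbors of $v$.

**Lemma 5.** *There is a constant $A=A(d)$ such that, however the points are assigned, at most $A4^{-p}K$ vertices are exposed.*

**Proof.** Let $V$ be the set of exposed vertices, and for each $v\in V$ choose a halfspace $H_v$ as in the definition. Without changing any incidences we may perturb the halfspaces so that their boundaries are distinct and contain none of the points. Take a cutting for these boundaries with $r=4/\beta$. Again without changing incidences, move the points slightly so that each is interior to a cell.

There are at least $\beta K|V|$ incidences between points and halfspaces. Hence at least $\beta K/2$ of the points lie in at least $\beta|V|/2$ halfspaces each. Some cell contains at least $\beta K/(2\kappa)$ such points. Let $U$ be the set of vertices to which these are assigned.

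At least $\beta|V|/2$ halfspaces meet the interior of this cell, and at most $\beta|V|/4$ boundaries do. So there is a set $W\subseteq V$, with $|W|\ge\beta|V|/4$, whose halfspaces contain the whole interior. By the choice of the $H_v$, no edge joins $U$ and $W$. Therefore

$$\frac{\beta K}{2\kappa}\cdot\frac{\beta|V|}{4}\le4^{-p}K^2,$$

and we may take $A=8\kappa/\beta^2$. ∎

We now fix the parameters. Let $T$ be the least power of $4$ with $T\ge2/\beta$, let $B=2D$, and let $p$ be the least positive integer with

$$AT4^{-p}\le\frac1{4B}.\tag{5}$$

These are constants. Let $N$ be the least power of $4$ such that

$$N\ge T,\qquad N>8(d+1)(2L+3).\tag{6}$$

Then $N=\Theta(L)$. Put

$$K_j=\frac{N}{T4^j},\qquad X_j=X(K_j,\,p+j),\qquad j=0,\dots,J,$$

where $J$ is determined by $K_J=1$.

The constraints are divided into blocks. A *block of level $j$* is a possibly empty set of indices

$$I(j,q)=\Big\{i:\ \frac{qm}{K_0B^j}<i\le\frac{(q+1)m}{K_0B^j}\Big\},\qquad0\le q<K_0B^j.$$

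It is the disjoint union of its $B$ *children* $I(j+1,Bq),\dots,I(j+1,Bq+B-1)$. At the start only the $K_0$ blocks of level $0$ have been *created*. To *split* a block is to create its children. A created block which has not been split is *active*, so the active blocks always partition $\{1,\dots,m\}$. The *rank* of a created block $I(j,q)$ is the number of created blocks $I(j,q')$, active or not, with $q'<q$.

The rounds $0,\dots,N-1$ are divided too. For each $j$ they form $T4^j$ consecutive *phases of level $j$*, each of $K_j$ rounds. Round $\tau$ corresponds to the vertex $\tau\bmod K_j$ of $X_j$. A completed phase of level $j$ thus assigns one returned point to each vertex of $X_j$.

The algorithm performs the following steps for $\tau=0,\dots,N-1$.

1. For each level $j$, take the active blocks of level $j$ whose ranks are neighbors of $\tau\bmod K_j$ in $X_j$. Let $G_\tau$ be the union of all the blocks taken.
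2. Run a round of the dual procedure with the group $G_\tau$. Call the returned point $z_\tau$.
3. For $j=J,J-1,\dots,0$ in this order: if a phase of level $j$ has just ended, split every active block of level $j$ whose rank is exposed under the assignment made by that phase.

For $j\ge1$, blocks of level $j$ are created only at the end of a phase of level $j-1$. This is also the end of a phase of level $j$, and step 3 treats level $j$ first. Consequently the active blocks of level $j$, and their ranks, remain fixed from the start of a phase of level $j$ until that phase has been examined.

We must check that every rank is a vertex of the corresponding graph.

**Lemma 6.** *At most $K_j$ blocks of level $j$ are ever created, and no block of level $J$ is split.*

**Proof.** The bound holds for $j=0$. As long as it holds for level $j$, distinct blocks of that level occupy distinct vertices of $X_j$. By Lemma 5, each phase of level $j$ then splits at most $A4^{-p-j}K_j$ blocks. By (5), all $T4^j$ phases together split at most

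$$AT4^{-p}K_j\le K_j/(4B)$$

blocks. For $j<J$ they create at most $K_j/4=K_{j+1}$ children, so there can be no first violation of the bound. For $j=J$ the number of splits is less than one. ∎

The degrees of the graphs increase with the level, but the sizes of the blocks decrease faster. This gives the following bound.

**Lemma 7.** *Each group $G_\tau$ has at most $O(m/N)+N^{O(1)}$ members, even if a block is counted once for every edge by which it is taken.*

**Proof.** The count is at most

$$\sum_{j=0}^JD^{p+j}\Big(\frac{m}{K_0B^j}+1\Big)\le\frac{2TD^p\,m}{N}+2D^{p+J},$$

and $J\le\log_4N$. ∎

**Theorem 2.** *Every centerpoint $(x,s)$ of $z_0,\dots,z_{N-1}$ satisfies $F(x)\le s^*+\delta$.*

**Proof.** Condition (i) of Lemma 1 follows from Theorem 1(c) and (6). For (ii), fix an index $i$ and an open halfspace $H$ disjoint from $C_i$.

Follow the active block containing $i$. It has level $0$ for a whole number of phases of level $0$. If it is then split, its successor has level $1$ for a whole number of phases of level $1$, and so on. These phases partition the $N$ rounds.

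Consider one of them, of level $j$, and let $v$ be the rank of the block during it. The index $i$ belongs to the group of every round of this phase that corresponds to a neighbor of $v$. By Theorem 1(a), the points returned in those rounds lie in $C_i$, and hence outside $H$. If the block is not split at the end of the phase, then $v$ is not exposed. In that case $H$ contains fewer than $\beta K_j$ of the $K_j$ points of the phase.

The phases which do not end in a split therefore contribute at most $\beta N$ points to $H$. At most one phase of each level ends in a split. So the number of points in $H$ is at most

$$\beta N+\sum_{j=0}^JK_j\ \le\ \beta N+\frac{4N}{3T}\ \le\ \frac53\beta N\ <\ \frac N{d+1}.$$

Lemma 1 now applies. ∎

## 5. Computational Aspects

The algorithm refers to $\Theta(L)$ points of $O(L)$ bits each, and to $\Theta(L)$ blocks. Neither list can be stored explicitly. We show that both can be recovered from records of $O(L)$ bits.

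Call a computation *internal* if it does not read the data, takes $L^{O(1)}$ operations, and uses $O(L)$ bits of storage.

**Lemma 8.** *The dual procedure uses only numbers of $O(L)$ bits. It can keep a record of $O(L)$ bits from which any point already returned can be recovered internally.*

**Proof.** Regard the coefficients of the $u_j$, together with $\alpha$, $\ell$ and $h$, as one vector. Since $t=(\ell+h-\alpha)/d$, each raise, cut or return multiplies this vector by a rational matrix. The matrix belongs to a finite set which depends only on $d$. By Theorem 1(b) there are $O(L)$ such moves. The entries of the vector can therefore be kept as $O(L)$-bit integers over a common $O(L)$-bit denominator. A trial point is found from them by solving $d$ linear equations.

Record the type of each move, and for a cut the vector $\bar c$. This takes $O(1)$ bits per move. To recover $z_\tau$, repeat the recorded moves on a fresh copy of the initial vector. ∎

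**Lemma 9.** *The created blocks can be described in $O(L)$ bits, so that finding the block of a given level and rank, deciding whether it is active, and splitting it are internal computations.*

**Proof.** For each level keep a string with one bit per created block, in order of rank, showing whether the block has been split. By Lemma 6 the total length is at most $\sum_jK_j=O(L)$.

For $j\ge1$, the block of level $j$ and rank $v$ is child number $v\bmod B$ of the split block number $\lfloor v/B\rfloor$ of level $j-1$, both counted from zero. Following parents to level $0$ gives the base-$B$ digits of the number $q$ of the block, and so its endpoints. A split changes one bit and inserts $B$ zeros in the next string. ∎

**Lemma 10.** *Testing whether a vertex is exposed in a completed phase, and finding a centerpoint of $z_0,\dots,z_{N-1}$, are internal computations.*

**Proof.** We first enumerate the nonempty sublists which open halfspaces cut from a list $Z$ of at most $N+1$ points. Let $P$ be such a sublist and suppose that its complement $Q$ is nonempty. Their convex hulls are disjoint. If $w$ is the shortest vector in $\operatorname{conv}P-\operatorname{conv}Q$, then $w\cdot z$ is larger at every point of $P$ than at any point of $Q$. Hence

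$$P=\{z\in Z:\ w\cdot z\ge w\cdot z'\}\quad\text{for some }z'\in Z.\tag{7}$$

By Carathéodory's theorem, $w$ is also the shortest vector in $\operatorname{conv}P'-\operatorname{conv}Q'$ for some sublists $P'\subseteq P$ and $Q'\subseteq Q$ of at most $d+1$ points each. The whole list has the form (7) with $w=0$. Conversely, every sublist of the form (7) is cut off by an open halfspace.

It thus suffices to run through the $N^{O(1)}$ choices of $(P',Q',z')$ from $Z$. For each choice, $w$ solves a quadratic program of constant size. It is rational, has $O(L)$ bits, and is found in $O(1)$ operations. The members of (7) can be examined one at a time by Lemma 8. This decides whether a vertex is exposed. Applied to the returned points with one extra point adjoined, it also decides whether a given point of $O(L)$ bits is a centerpoint.

It remains to list candidates for a centerpoint. The set of centerpoints is the intersection of the convex hulls of all sublists with more than $dN/(d+1)$ members. Let $z$ be its lexicographically least point. The points lexicographically smaller than $z$ form a convex set which misses this intersection. By Helly's theorem, that set already misses the intersection of at most $d$ of the hulls. So $z$ is the least point of the intersection of these hulls. By Carathéodory's theorem, each of them may be replaced by the hull of at most $d+1$ of its points while still containing $z$.

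There are $N^{O(1)}$ such choices. The least point for each is found by a bounded number of linear programs of constant size. Testing the candidates in turn yields a centerpoint. ∎

**Theorem 3.** *For each fixed $n$ there is a constant $c$ with the following property. Under assumptions (A) and (B), with $L\ge\log_2m$, a deterministic algorithm finds a rational point $x$ with $F(x)\le s^*+2^{-L}$ in $O(m+L^c)$ operations and $O(L)$ bits of storage.*

**Proof.** Run the algorithm of §4 and compute a centerpoint. Correctness is Theorem 2.

A group is never stored. In a trial we run through the levels $j$, and through the $D^{p+j}$ walks which define the neighbors of $\tau\bmod K_j$. A walk is specified by $O(\log N)$ bits. For each neighbor we locate the active block of that rank, if there is one, by Lemma 9, and scan it with a single counter. By (A) and Lemmas 7 and 8, the trial takes $O(m/N)+L^{O(1)}$ operations.

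There are $O(N+L)=O(N)$ trials, so together they take $O(m)+L^{O(1)}$ operations. All the other work consists of $L^{O(1)}$ internal computations, by Lemmas 8–10. Subroutines are nested to bounded depth, so the storage is $O(L)$ bits. ∎

To pass to exact solutions we use continued fractions [21, Chapter 6]. If a rational number with denominator at most $Q=2^{O(L)}$ lies within less than $1/(2Q^2)$ of a given $O(L)$-bit rational, then it is unique. The Euclidean algorithm finds it in $O(L)$ operations and $O(L)$ bits of storage.

**Theorem 4.** *For each fixed $n$ there is a constant $c$ with the following property. Let $a_1,\dots,a_m\in E^n$ be held in a read-only random-access memory. Suppose their coordinates are rational, with numerators and denominators of at most $L$ bits, where $L\ge\log_2m$. Then the center and squared radius of their minimum covering sphere can be found exactly, by a deterministic algorithm, in $O(m+L^c)$ operations and $O(L)$ bits of storage.*

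**Proof.** Take $f_i(x)=\|x-a_i\|^2$. Assumption (A) is clear. Since

$$\|x-a_1\|^2\ge\|x-a_1\|_1-n/4,$$

assumption (B) holds when $L$ is replaced by any sufficiently large constant multiple $L'$ of $L$.

By the Kuhn–Tucker conditions [13, §2], the center is a convex combination $x^*=\sum_iv_ia_i$ of points on the optimal sphere. Hence, for every $x$,

$$F(x)\ge\sum_iv_i\|x-a_i\|^2=s^*+\|x-x^*\|^2.$$

Theorem 3, applied with $L'$, therefore gives a point within $2^{-L'/2}$ of $x^*$.

By Carathéodory's theorem, the points with $v_i>0$ may be taken affinely independent. Then $x^*$ is the unique point of their affine hull which is equidistant from them. It solves a linear system of constant size with $O(L)$-bit coefficients, so its coordinates have denominators at most $Q=2^{O(L)}$. This bound does not depend on $L'$.

Choose $L'=O(L)$ so that $2^{-L'/2}<1/(2Q^2)$, and recover $x^*$ by continued fractions. One further scan gives $s^*=F(x^*)$. ∎

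## 6. Example

As a second instance of (1) we take the linear program

$$\min_x\ g\cdot x\qquad\text{s.t.}\quad a_i\cdot x\le b_i,\quad i=1,\dots,m.\tag{8}$$

**Theorem 5.** *For each fixed $n$ there is a constant $c$ with the following property. Let (8) have $n$ variables and integer data of at most $L\ge\log_2m$ bits, held in a read-only random-access memory. Then a deterministic algorithm finds an exact optimal solution, or reports infeasibility or unboundedness, in $O(m+L^c)$ operations and $O(L)$ bits of storage.*

**Proof.** Suppose first that the constraints include bounds $|x_j|\le R$, with $R=2^{O(L)}$, and that the program is feasible. By Cramer's rule its vertices have coordinates of $O(L)$ bits. For a sufficiently large integer $S=2^{O(L)}$, the objective

$$g'=S^ng+(S^{n-1},\dots,S,1)$$

orders the vertices lexicographically by $(g\cdot x,x_1,\dots,x_n)$. It therefore has a unique minimizer $x^*$, which is optimal for (8).

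A basic optimal dual solution for $g'$ has at most $n$ nonzero multipliers, each at most $2^{O(L)}$. Choose an integer $M=2^{O(L)}$ which exceeds both $\|g'\|_1+n$ and this bound on the sum of the multipliers. Then $x^*$ is the unique minimizer of

$$F(x)=g'\cdot x+M\max\big(0,\ \max_i(a_i\cdot x-b_i)\big).$$

This is a maximum of $m+1$ affine functions, and $F(x)\ge\|x\|_1-MR$. So (A) and (B) hold with any sufficiently large $L'=O(L)$.

The epigraph of $F$ lies in its tangent cone at the vertex $(x^*,F(x^*))$. By Cramer's rule, the extreme rays of this cone are generated by integer vectors of $O(L)$ bits. The last coordinate of each is positive, because the minimizer is unique, and so is at least $1$. It follows that

$$\|x-x^*\|\le2^{O(L)}\big(F(x)-F(x^*)\big).$$

Theorem 3 and continued fractions now give $x^*$, as in Theorem 4.

The numbers $S$, $M$ and $L'$ can be chosen from $n$ and $L$ alone, and (A) and (B) hold whether or not the program is feasible. We may therefore run this computation in either case and check the result by one scan. The program is infeasible exactly when no feasible point has been produced.

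For a general program, choose an integer $R=2^{O(L)}$ so large that the box $|x_j|\le R$ contains a feasible point if one exists, and an optimal point if one exists [21, Chapter 10]. Solve with this box adjoined, and again with $2R$ in place of $R$. For a feasible program the optimal value is a convex nonincreasing function of the size of the box. If the two values agree, this function is constant from $R$ onward, and the first solution is optimal. If they differ, the program is unbounded. ∎

## 7. Conclusions

In every fixed dimension, and for coordinates of at most $m^{1/c}$ bits, the two aims of Elzinga and Hearn can be met together in the worst case without randomization. The algorithm discards no constraint. It reads a typical point a bounded number of times, and spends its remaining effort on the few blocks whose returned points failed to surround the others.

The constants grow rapidly with $n$, and we make no claim of practical efficiency. Finite precision is used to bound the number of cuts and to store their history. Whether linear time and constant storage can be attained deterministically for arbitrary real coordinates is not settled here.
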